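\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\op}{\mathrm{op}}

\title{The Price of Model-Free Reinforcement Learning,\\
with and without Feedback Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We prove that model-free reinforcement learning has polynomially larger minimax
regret than model-based learning in tabular MDPs. As usual, a learner is
model-free if it uses less space than the transition model, and initial states
are arbitrary. Consider $T$ episodes of length $H$, with $S$ states, two
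actions, stationary dynamics, and step-dependent or terminal rewards. For large
$S$ and $T$, a model-based learner has regret $\wt O(\sqrt{H^2ST})$, while every
learner with $o(S^2)$ bits has regret $\Omega(\sqrt{H^3ST})$, the rate of
variance-reduced Q-learning. We then determine how well model-free learners can
use side observations, a question raised by Dann et al.\ (2020). For feedback
graphs with mas-number $M$, the model-based rate $H\sqrt{MT}$ becomes
$\wt\Theta(HM\sqrt T)$ at every memory size between $S\cdot\mathrm{poly}(M,H)$
and $S^2/M$, up to logarithms. A new algorithm with a small replay buffer attains
this rate. Finally, we show that learners with only the memory of a Q-table pay
at least $M^{3/2}$ in place of $M$.
\end{abstract}

\section{Introduction}

Model-free methods such as Q-learning are popular in reinforcement learning (RL)
because they store values and not transition probabilities. They are widely
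believed to pay for this in samples. The minimax theory of tabular RL has so far
pointed the other way: model-free algorithms have caught up with model-based ones
in episodic MDPs with step-dependent dynamics \cite{jin,advantage,li}, and in
discounted and average-reward MDPs with a simulator \cite{sidford,clz}.

No such result is available when the agent receives side observations, for
example from data augmentation. Dann et al.\ \cite{dann} model these by a
feedback graph. They show that a model-based algorithm has regret
$\wt O(H\sqrt{MT})$ for large $T$, where the mas-number $M$ of the graph can be
far below the number of state-action pairs, and they leave model-free methods
open. Their problem is an instance of a more basic one:
\begin{quote}
\emph{Can an agent that does not store a model learn as fast, in the worst case,
as one that does?}
\end{quote}

We show that it cannot. To see why, consider a delivery robot that learns where
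its controls take it before it learns which destinations are valuable. A model
lets it re-evaluate all of its old transitions when the values become known. A
value table holds only their averages under outdated values, so the transitions
have to be observed again. We construct MDPs in which this happens many times
over, and prove that no way of compressing the data avoids the loss.

In Section~\ref{sec:upper} we give a model-free algorithm with regret
$\wt O(HM\sqrt T)$ for every directed feedback graph. In
Section~\ref{sec:stationary} we prove our main separation, which needs no side
observations: in ordinary MDPs with stationary dynamics and step-dependent or
terminal rewards, every model-free learner loses a factor $\sqrt H$. In
Section~\ref{sec:lower} we show that the rate $HM\sqrt T$ is optimal over a wide
range of memory sizes, and that it is out of reach with the memory of a Q-table.
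Table~\ref{tab} collects the results. To our knowledge these are the first
polynomial gaps in minimax regret between model-free and model-based tabular RL.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|lll}
 & \textbf{Memory (bits)} & \textbf{Worst-Case Regret} & \\ \hline
without feedback graph, & $\wt O(S^2)$ & $\wt O(\sqrt{H^2ST})$ & Prop.~\ref{prop:mb}\\
stationary dynamics & at most $cS^2$ & $\Omega(\sqrt{H^3ST})$ & Thm.~\ref{thm:stationary}\\
 & $O(SH)$ numbers & $\wt O(\sqrt{H^3ST})$ & \cite{li}\\ \hline
with feedback graph & $\wt O(S^2)$ & $\wt O(\sqrt{MH^2T})$ & \cite{dann}\\
 & at most $cS^2/M$ & $\Omega(\sqrt{M^2H^2T})$ & Thm.~\ref{thm:two}\\
 & $\wt O(SM^5H^4)$ & $\wt O(\sqrt{M^2H^2T})$ & Thm.~\ref{thm:upper}\\
 & $\wt O(SH)$ & $\wt\Omega(\sqrt{M^3HT})$ & Thm.~\ref{thm:three}\\ \hline
\end{tabular}
\caption{Main results for two actions, with $S$ at least a polynomial in $M$ and
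$H$, and $T$ at least a polynomial in $S$.}
\label{tab}
\end{table}

\section{Background and Notation}

\paragraph{Episodic Tabular MDPs:} There are $S$ states and $A$ actions, and
$\Xcal$ is the set of state-action pairs. In each of $T$ episodes the learner
receives an initial state, picks a step-dependent policy, and follows it for $H$
steps. Playing $x\in\Xcal$ yields a reward $r\in[0,1]$ and a next state
$s'\sim P(x)$. We write $\E_x$ and $\Var_x$ for mean and variance over $(r,s')$.
Except in Section~\ref{sec:stationary}, the law of $(r,s')$ does not depend on
the step. As in \cite{azar,jin,dann,li}, initial states are arbitrary. They may
be chosen adaptively in our upper bounds, and they are fixed in advance in our
lower bounds.

\paragraph{Value Functions and Regret:} $V^\pi_h$ is the expected reward of
policy $\pi$ from step $h$ on, and $V^\star_h,Q^\star_h$ are the optimal values.
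If episode $k$ starts in $s_{k,1}$ and uses $\pi_k$, the regret is
$R(T)=\sum_{k\le T}(V_1^\star-V_1^{\pi_k})(s_{k,1})$.

\paragraph{Conventions:} $c$ and $C$ are small and large positive absolute
constants, and $\lesssim$ hides such constants. We put $\iota=\ln(2SAHT)$, and
$\wt O$ hides powers of $\iota$. Mutual information $I(\cdot\,;\cdot)$ is in nats.

\section{Reinforcement Learning with Feedback Graphs and Bounded Memory}

A feedback graph $G$ is a directed graph on $\Xcal$ \cite{dann}. We say that $x$
\emph{reveals} $x'$ if $x=x'$ or $G$ has an edge from $x$ to $x'$. On playing
$x$, the learner gets one observation $(r,s')$ of every pair that $x$ reveals,
the observation of $x$ being the real transition. Given all earlier steps, each
observation has the law of a real transition from its pair. Observations made at
the same step may be dependent. The \emph{mas-number} of $G$ is the largest size
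of a vertex set that induces an acyclic subgraph. For a disjoint union of cliques
it is the number of cliques.

\paragraph{Memory:} A learner has \emph{$m$ bits of memory} if all it carries
from one episode to the next is a string in $\{0,1\}^m$. It has free access to
$G$, the problem parameters, the episode index and a read-only random string.
During an episode and the update after it, space and time are unlimited.

Following \cite{strehl,jin}, we call a learner \emph{model-free} if its memory is
of smaller order than the size $S^2A$ of the transition model. This places no
restriction on what is stored. Our lower bounds therefore cover value tables,
replay buffers, sketches and network weights alike.

\section{Graph Regret Bounds for Model-Free RL}
\label{sec:upper}

Running sums can estimate $\E_x[r+V(s')]$ in little space, but they are lost
whenever $V$ changes. Our algorithm uses a small buffer to compute a coarse value
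function that changes only $\wt O(M)$ times. It then corrects this function on
finer and finer scales. Fine corrections change more often, but they are so small
that re-estimating them is cheap.

\paragraph{Levels:} The algorithm knows $T$ and a bound $M\le SA$ on the
mas-number. It replaces each observed reward $r$ by a Bernoulli$(r)$ draw, which
changes no value function. Set
\begin{gather*}
J=\lfloor\log_2 HT\rfloor+1,\qquad z=\lceil C\iota\rceil,\qquad
\Gamma=Mz+3MJ^2+1,\\
\rho=\frac1{H\Gamma^2},\qquad \eps_\ell=H\rho^\ell,\qquad
b=\lceil CMz\iota H^2/\rho^2\rceil,
\end{gather*}
and let $L=O(\iota)$ be the least positive integer with $\eps_L\le1/(HT)$.

Level $\ell\in\{0,\dots,L\}$ has two tables, $\bar Q^\ell_h(x)\in[0,2H]$ and
$u^\ell_h(x)\in\mathbb R\cup\{+\infty\}$. For every Q-table, the matching V-table
is its maximum over actions, and is zero at step $H+1$. At level $0$ we fix
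$\bar Q^0=H$, $u^0=0$ and $F^0=0$. For $\ell\ge1$ let
\[
F^\ell_h(r,s')=r+\bar V^\ell_{h+1}(s'),\qquad \Delta^\ell_h=F^\ell_h-F^{\ell-1}_h .
\]
The entry $u^\ell_h(x)$ will be an upper confidence bound on $\E_xF_h^\ell$. For
a set $K\subseteq\Xcal$ of known pairs, define
\begin{equation}\label{eq:target}
Q^{\ell,K}_h(x)=
\begin{cases}
\min\big\{\bar Q^\ell_h(x),\ u^\ell_h(x)+\E_x\big[r+V^{\ell,K}_{h+1}(s')-F^\ell_h(r,s')\big]\big\},&x\in K,\\
\bar Q^\ell_h(x),&x\notin K.
\end{cases}
\end{equation}

\paragraph{Algorithm 1:} Run $2L$ modules in the order planner $1$, estimator
$1$, \dots, planner $L$, estimator $L$. In each episode, act greedily with
respect to $\bar Q^L$ and pass all observations to all modules. After the episode,
the first module that requests an update, if any, recomputes its output. All later
modules then \emph{restart}: they erase their data and recompute their outputs
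from no data.
\begin{itemize}
\item \textbf{Planner $\ell$} stores the first $b$ observations of each pair. If
the pair being played has been revealed by fewer than $z$ \emph{marked} steps, the
planner marks the current step with probability $1/b$. It requests an update after
every episode with a marked step.

Its output is the set $K_\ell$ of pairs revealed by at least $z$ marked steps,
together with $\bar Q^\ell$. To obtain $\bar Q^\ell$, it solves the recursion
\eqref{eq:target} for $Q^{\ell-1,K_\ell}$ with buffer averages in place of $\E_x$.
It then adds $\eps_\ell/4$, rounds up to a multiple of $1/\lceil2/\eps_L\rceil$,
and clips to $[0,2H]$.

\item \textbf{Estimator $\ell$} keeps, for each $x$, the number $n$ of
observations and the running sums of $\Delta^\ell_h$ and $(\Delta_h^\ell)^2$ for
all $h$. With empirical mean $\wh\mu$ and variance $\wh\sigma^2$, its output is
\[
u^\ell_h(x)=u^{\ell-1}_h(x)+\wh\mu+C\wh\sigma\sqrt{\iota/n}+C\eps_{\ell-1}\iota/n
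\]
if $x\in K_\ell$ and $n\ge1$, and $u^\ell_h(x)=+\infty$ otherwise. Let
$\nu_\ell(x)$ be the largest power of two not exceeding $\max\{1,n\}$, for the
count $n$ used in the current output. The estimator requests an update once the
sum of $1/\nu_\ell(x)$ over the steps played since that output reaches $1$.
\end{itemize}

\begin{theorem}[Model-free regret bound]\label{thm:upper}
For every MDP and every directed feedback graph with mas-number at most $M$,
Algorithm~1 uses $\wt O(SA\,M^5H^4)$ bits of memory and satisfies
\[
\E R(T)=\wt O\big(HM\sqrt T+M^6H^5\big).
\]
\end{theorem}

The regret and the memory per pair depend on $S$ and $A$ only through logarithms.
We have not optimized the exponents in the memory or the lower-order term.

The proof is in Appendix~\ref{app:upper}. Its main point is that each module
produces at most $\Gamma=\wt O(M)$ outputs between restarts. Estimator $1$ thus
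restarts $\wt O(M)$ times, and a stretch of $t$ episodes between restarts costs
about $H\sqrt{Mt}$. These costs sum to $HM\sqrt T$. Each further level restarts
$\Gamma^2$ times as often, on a scale that is $H\Gamma^2$ times smaller. The
random marking gives $K_\ell$ a description of $\wt O(M)$ bits. A union bound over
these descriptions lets the planner reuse its buffer, even though the set of known
pairs depends on the stored samples.

\section{A Separation without Side Observations: Stationary Dynamics}
\label{sec:stationary}

Stationary dynamics act like a feedback graph: a transition seen at one step is
also a sample for every other step. This is why model-based regret drops from
$\sqrt{H^3SAT}$ to $\sqrt{H^2SAT}$ when the dynamics do not depend on the step
\cite{azar,jin}. We show that model-free learners can lose this entire gain.

In this section there are no side observations. The dynamics $P$ are stationary,
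the rewards in $[0,1]$ may depend on the step, and there may be a known terminal
reward $f(s_{H+1})\in[0,H]$. Standard techniques give the following benchmark
(Appendix~\ref{app:mb}).

\begin{proposition}\label{prop:mb}
In this class of MDPs, a model-based learner with $\wt O(S^2A+SAH)$ bits has
$\E R(T)=\wt O(\sqrt{H^2SAT}+S^2AH^2)$.
\end{proposition}

\begin{theorem}[Model-free learning loses a factor $\sqrt H$]\label{thm:stationary}
Let $H\ge16$, $S\ge64H^2$ and $T\ge HS^3$. For every learner with at most $cS^2$
bits of memory, there are an MDP with $S$ states, two actions and stationary
dynamics, and a fixed sequence of initial states, such that
\[
\E R(T)\ge c\sqrt{H^3ST}.
\]
This holds in each of two subclasses: (i) deterministic step-dependent rewards in
$\{0,1\}$ and no terminal reward; (ii) a known terminal reward in $\{0,H\}$ and no
other reward.
\end{theorem}

The bound is tight. Li et al.\ \cite{li} obtain regret
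$\wt O(\sqrt{H^3SAT}+H^6SA)$ with $O(SAH)$ stored numbers, for arbitrary
step-dependent dynamics and deterministic rewards. This covers (i), and it covers
(ii) after spreading the terminal reward over $H$ extra steps. So a learner that
stores a constant number of bits for a small constant fraction of all transition
probabilities does no better, in the worst case, than one that stores a few
Q-tables.

The proof, in Appendix~\ref{app:stationary}, has $\Theta(H)$ phases. In each phase
the agent reaches the same $\Theta(S)$ decision states, but at a different step.
The transition law of each decision state encodes $\Theta(S)$ hidden signs in the
Hadamard basis. The values of its successors select the one sign that determines
the best action, and they cannot be seen before the phase begins. A small memory
knows little about a random sign, so each phase is a new learning problem.

Subclass (ii) can be rewritten with step-independent rewards in $[0,1]$ and no
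terminal reward, at the price of dividing all regrets by $2H$ (see the end of
Appendix~\ref{app:stationary}). This gives a family of fully time-homogeneous MDPs
on which, for large $T$, the two rates are $\wt O(\sqrt{ST})$ and
$\Omega(\sqrt{HST})$. We do not claim a gap in the worst case over all fully
time-homogeneous MDPs without side observations.

\section{Memory Lower Bounds with Feedback Graphs}
\label{sec:lower}

We return to time-homogeneous MDPs with a feedback graph. In both theorems below
the MDPs have $S$ states, two actions, horizon $H\ge6$ and known rewards. The
graph is a known disjoint union of at most $M$ cliques, and side observations are
independent.

\begin{theorem}[Lower bound for model-free learners]\label{thm:two}
Let $C\le M\le S$, $1\le m\le cS^2$ and $T\ge MS^2$. There is a graph such that
every learner with $m$ bits has, for some MDP and some fixed sequence of initial
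states,
\[
\E R(T)\ge cH\sqrt{T\cdot\min\{S,\ M^2,\ MS^2/m\}} .
\]
\end{theorem}

Together with Theorem~\ref{thm:upper}, this shows that the minimax regret for
large $T$ is $\wt\Theta(HM\sqrt T)$ at every memory size from $\wt O(SM^5H^4)$ to
$cS^2/M$. For $M=\sqrt S$ and $m\le S^{3/2}$, the lower bound is of order
$H\sqrt{ST}$, which is the minimax rate with no side observations at all. The
model-based algorithm of \cite{dann} is then better by a factor $S^{1/4}$.

Algorithm~1 stores $\mathrm{poly}(M,H)$ transitions per pair. The next theorem
shows that a polynomial dependence on $M$ is necessary.

\begin{theorem}[Lower bound for Q-table memory]\label{thm:three}
Let $M\ge8$, $S\le m\le cS^{3/2}/M^2$ and $T\ge MS^2$. There is a graph such that
every learner with $m$ bits has, for some MDP and some fixed sequence of initial
states,
\[
\E R(T)\ge cH\sqrt{M^3T\cdot S/m}.
\]
\end{theorem}

For $S\ge CM^6$, regret $O(HM\sqrt T)$ therefore requires $\Omega(M)$ bits per
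pair, whereas a Q-table has $\wt O(H)$. When $M$ is much larger than $H$, there are
three distinct regimes. Regret scales as $M^{1/2}$ with a model, as $M$ with a
small replay buffer, and at least as $M^{3/2}$ with Q-tables alone.

The proofs are in Appendices~\ref{app:two} and~\ref{app:three}. In
Theorem~\ref{thm:three} the best action depends on a product $XY$ of two hidden
matrices. The learner first compresses $X$ and $Y$ jointly. It then sees $X$ again
without $Y$, and finally $Y$ with few samples of $X$. Bounding its information
about each matrix is not immediately enough, because $Y$ could serve as a key that
decodes the earlier summary. The following lemma rules this out. It is proved in
Appendix~\ref{app:info}.

\begin{lemma}[Predicting a matrix product]\label{lem:product}
Let $0<\delta\le1$ and $1\le d\le\sqrt\delta N$. Let $X=(X_u)_{u\in[B]}$ and
$Y=(Y_u)_{u\in[B]}$, where $X_u$ is $N\times N$, $Y_u$ is $N\times d$, and all
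entries are independent uniform signs. Suppose that a discrete random variable $Z$
satisfies
\[
I(X;Z)\le\delta BN^2,\qquad I(Y;X,Z)\le\delta BNd .
\]
Then all $N\times d$ matrices $g_u=g_u(Y,Z)$ with $\|g_u\|_F^2\le Nd$ satisfy
\[
\E\sum_{u}\langle g_u,X_uY_u\rangle\le C\delta^{1/4}BN^{3/2}d .
\]
\end{lemma}

\section{Related Work}

Feedback graphs in MDPs and the model-based bound are due to Dann et al.\
\cite{dann}. Gong and Simchi-Levi \cite{gong} analyze Q-learning in the special
cases of one-sided and full feedback. Earlier separations between model-free and
model-based RL concern other models. Sun et al.\ \cite{sun} prove an exponential
gap under function approximation, for learners that see states only through a
class of value functions. Tu and Recht \cite{tu} compare particular methods on the
linear quadratic regulator. Szlak and Shamir \cite{szlak} show that replay can help
the Q-learning update itself. Our lower bounds hold for all algorithms of a given
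size.

Memory lower bounds are known for prediction with experts \cite{srinivas} and for
continual learning \cite{cpp}, which is close in spirit to our phases. The
information step in Theorems~\ref{thm:stationary} and~\ref{thm:two} is the classical
bound for random access codes \cite{antv}. Drawing independent copies of the hidden
input, as in Lemma~\ref{lem:product}, follows the approach of Viola and Wigderson
\cite{vw} to multiparty pointer jumping. Revaluing outcomes after the dynamics have
been learned is a standard test for model-based behavior in neuroscience
\cite{daw}.

Algorithm~1 combines the known sets of R-max \cite{rmax} with variance reduction
around a reference function \cite{sidford,advantage}. Value snapshots on several
scales are used with a simulator in \cite{clz}. Our union bound over known sets is
related to the profiles of \cite{zcld} and to online subsampling \cite{kong}.
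Lemma~\ref{lem:pigeon} is the layering argument of \cite{lykouris,dann}.
Proposition~\ref{prop:mb} adapts \cite{azar} and the monotone bonus of \cite{mvp}.

\section{Conclusion}

Storing a model has a statistical value in tabular RL. It is worth a factor
$\sqrt H$ under stationary dynamics with step-dependent or terminal rewards, and a
factor $\sqrt M$ under a feedback graph, and both factors are tight up to
logarithms. Our lower bounds use two actions and initial states that change over
time. We leave open the optimal dependence on $A$, whether any gap remains for
i.i.d.\ initial states, and whether the exponent $3/2$ in Theorem~\ref{thm:three}
can be attained.

\begin{thebibliography}{99}\small
\bibitem{antv} A.~Ambainis, A.~Nayak, A.~Ta-Shma, U.~Vazirani. Dense quantum coding and quantum finite automata. \emph{J.~ACM}, 2002.
\bibitem{azar} M.~G. Azar, I.~Osband, R.~Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
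\bibitem{rmax} R.~Brafman, M.~Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. \emph{JMLR}, 2002.
\bibitem{cpp} X.~Chen, C.~Papadimitriou, B.~Peng. Memory bounds for continual learning. \emph{FOCS}, 2022.
\bibitem{clz} Z.~Chen, C.~Lu, Z.~Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.
\bibitem{dann} C.~Dann, Y.~Mansour, M.~Mohri, A.~Sekhari, K.~Sridharan. Reinforcement learning with feedback graphs. arXiv:2005.03789, 2020.
\bibitem{daw} N.~Daw, Y.~Niv, P.~Dayan. Uncertainty-based competition between prefrontal and dorsolateral striatal systems for behavioral control. \emph{Nature Neuroscience}, 2005.
\bibitem{gong} X.-Y. Gong, D.~Simchi-Levi. Provably more efficient Q-learning in the one-sided-feedback/full-feedback settings. arXiv:2007.00080, 2020.
\bibitem{jin} C.~Jin, Z.~Allen-Zhu, S.~Bubeck, M.~I. Jordan. Is Q-learning provably efficient? \emph{NeurIPS}, 2018.
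\bibitem{kong} D.~Kong, R.~Salakhutdinov, R.~Wang, L.~F. Yang. Online sub-sampling for reinforcement learning with general function approximation. arXiv:2106.07203, 2021.
\bibitem{li} G.~Li, L.~Shi, Y.~Chen, Y.~Chi. Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. arXiv:2110.04645, 2021.
\bibitem{lykouris} T.~Lykouris, \'E.~Tardos, D.~Wali. Graph regret bounds for Thompson sampling and UCB. arXiv:1905.09898, 2019.
\bibitem{mp} A.~Maurer, M.~Pontil. Empirical Bernstein bounds and sample variance penalization. \emph{COLT}, 2009.
\bibitem{sidford} A.~Sidford, M.~Wang, X.~Wu, L.~F. Yang, Y.~Ye. Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492, 2018.
\bibitem{srinivas} V.~Srinivas, D.~Woodruff, Z.~Xu, S.~Zhou. Memory bounds for the experts problem. \emph{STOC}, 2022.
\bibitem{strehl} A.~Strehl, L.~Li, E.~Wiewiora, J.~Langford, M.~Littman. PAC model-free reinforcement learning. \emph{ICML}, 2006.
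\bibitem{sun} W.~Sun, N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. \emph{COLT}, 2019.
\bibitem{szlak} L.~Szlak, O.~Shamir. Convergence results for Q-learning with experience replay. arXiv:2112.04213, 2021.
\bibitem{tu} S.~Tu, B.~Recht. The gap between model-based and model-free methods on the linear quadratic regulator: an asymptotic viewpoint. \emph{COLT}, 2019.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{vw} E.~Viola, A.~Wigderson. One-way multiparty communication lower bound for pointer jumping with applications. \emph{Combinatorica}, 2009.
\bibitem{zcld} Z.~Zhang, Y.~Chen, J.~D. Lee, S.~S. Du. Settling the sample complexity of online reinforcement learning. arXiv:2307.13586, 2023.
\bibitem{mvp} Z.~Zhang, X.~Ji, S.~S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. \emph{COLT}, 2021.
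\bibitem{advantage} Z.~Zhang, Y.~Zhou, X.~Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix

\section{Analysis of Model-Free RL with Feedback Graphs}
\label{app:upper}

A \emph{life} of a module is the time between two of its restarts. An \emph{epoch}
is the time during which one of its outputs is in force. During a life, the outputs
of all earlier modules are fixed.

\subsection{Number of Updates}

\begin{lemma}\label{lem:pigeon}
If each term of a sequence of pairs is revealed by fewer than $y$ earlier terms,
where $y$ is an integer, then the sequence has length at most $My$.
\end{lemma}
\begin{proof}
Color the terms in order with $y$ colors, so that no term is revealed by an earlier
term of its color. A color class consists of distinct pairs, and all its edges point
backward. It is therefore acyclic and has size at most $M$.
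\end{proof}

\begin{lemma}\label{lem:count}
A life of a planner has at most $Mz$ marked steps, and a life of any module has at
most $\Gamma$ epochs. Hence the $i$-th module has at most $\Gamma^{i-1}$ lives and
$\Gamma^i$ epochs in total.
\end{lemma}
\begin{proof}
For a planner, apply Lemma~\ref{lem:pigeon} to the marked steps.

For estimator $\ell$, take an epoch that ends in its own update. Since $\nu_\ell$
takes at most $J$ values, there is a value $\nu$ such that at least
$\lceil\nu/J\rceil$ steps of the epoch have $\nu_\ell(x)=\nu$. Assign the epoch to
$\nu$ and select exactly $\lceil\nu/J\rceil$ of these steps.

Now fix $\nu$ and list the selected steps of all epochs of this life assigned to
$\nu$. Each is revealed by fewer than $2\nu$ steps of earlier epochs of the life, by
the definition of $\nu_\ell$. It is revealed by fewer than $\nu$ earlier selected
steps of its own epoch. By Lemma~\ref{lem:pigeon} the list has length at most
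$3\nu M$, so at most $3MJ$ epochs are assigned to $\nu$. This gives at most $3MJ^2$
updates.

The last claim follows because the lives of a module are the epochs of the module
before it.
\end{proof}

\subsection{Accuracy of the Tables}

We use the following form of \cite[Theorems 4 and 10]{mp}. Take $n$ i.i.d.\
variables in an interval of length $y$, with mean $\mu$ and variance $\sigma^2$, and
let $t\ge1$. With probability at least $1-Ce^{-t}$,
\begin{equation}\label{eq:bern}
|\wh\mu-\mu|\lesssim\wh\sigma\sqrt{t/n}+yt/n,\qquad
\wh\sigma\le\sigma+Cy\sqrt{t/n}.
\end{equation}
With a sufficiently large constant $C'$, define
\[
\beta^\ell_h(x)=C'\sqrt{\Var_x(\Delta_h^\ell)\,\iota/\nu_\ell(x)}
+C'\eps_{\ell-1}\iota/\nu_\ell(x).
\]

\begin{lemma}\label{lem:accurate}
With probability at least $1-1/(HT)$, the following hold at the start of every
episode, for all $\ell\in[L]$.
\begin{enumerate}
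\item[(a)] $Q^{\ell-1,K_\ell}\le\bar Q^\ell\le Q^{\ell-1,K_\ell}+\eps_\ell$.
\item[(b)] If $u_h^\ell(x)$ is finite, then
$0\le u_h^\ell(x)-u_h^{\ell-1}(x)-\E_x\Delta_h^\ell\le\beta_h^\ell(x)$.
\item[(c)] $\max\{Q^\star,\bar Q^\ell-\eps_\ell\}\le Q^{\ell,K}\le\bar Q^\ell$ for
every $K\subseteq\Xcal$.
\end{enumerate}
Statement (c) always holds for $\ell=0$.
\end{lemma}
\begin{proof}
For $\ell=0$, backward induction in \eqref{eq:target} gives
$Q^\star\le Q^{0,K}\le H$, which is (c).

We go through the modules in order. Condition on the history at the start of a life,
and suppose that the earlier modules satisfy the lemma. The successive observations
of any one pair during this life are i.i.d., whatever their dependence on
observations of other pairs. (Extend them by fictitious draws if there are too few.)
Each failure event below has probability at most $(2SAHT)^{-C''}$, where $C''$ grows
with the constants of the algorithm. A union bound over the at most $2LT$ lives then
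finishes the proof.

\emph{(a).} The probability that $z$ of the first $b$ observations of a given pair
occur at marked steps is at most $\binom bz b^{-z}\le1/z!$. So we may assume that
every pair in $K_\ell$ has a full buffer.

The set $K_\ell$ is determined by the pairs played at marked steps. By
Lemma~\ref{lem:count}, it lies in a fixed family of at most $(SA+1)^{Mz}$ sets. For
each $K$ in this family and each $h$, the function
\[
r+V_{h+1}^{\ell-1,K}(s')-F_h^{\ell-1}(r,s')
\]
is fixed at the start of the life. Its values lie in $[0,H+1]$ if $\ell=1$, and in
$[-\eps_{\ell-1},0]$ if $\ell>1$, by (c). Apply Hoeffding's inequality and a union
bound over $K$, $h$ and $x$. All full-buffer averages of these functions are within
$O(\eps_{\ell-1}\sqrt{Mz\iota/b})\le\eps_\ell/(4H)$ of their means.

Minima, maxima and averages are $1$-Lipschitz in the sup norm. By backward induction,
the planner's solution is within $\eps_\ell/4$ of $Q^{\ell-1,K_\ell}$. Rounding adds
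at most $\eps_\ell/2$, so (a) holds before clipping. With (c) at level $\ell-1$ we get
\begin{equation}\label{eq:close}
-\eps_{\ell-1}\le\bar Q^\ell-\bar Q^{\ell-1}\le\eps_\ell,\qquad
0\le\bar Q^\ell\le H+\textstyle\sum_{j\ge1}\eps_j\le2H.
\end{equation}
Thus clipping has no effect.

\emph{(b).} The function $\Delta^\ell_h$ is fixed during the estimator's life, and
$|\Delta_h^\ell|\le3\eps_{\ell-1}$ by \eqref{eq:close}. Apply \eqref{eq:bern} for all
$x$, $h$ and $n\le HT$.

\emph{(c).} The upper bound holds by definition. We show
$Q^{\ell,K}\ge Q^{\ell-1,K_\ell}$ by backward induction. By (a), it suffices to check
the second term of the minimum in \eqref{eq:target} when it is finite. In that case
$x\in K_\ell$, and (b) and the induction hypothesis give
\[
u_h^\ell(x)+\E_x[r+V_{h+1}^{\ell,K}-F_h^\ell]
\ge u_h^{\ell-1}(x)+\E_x[r+V_{h+1}^{\ell-1,K_\ell}-F_h^{\ell-1}]
\ge Q_h^{\ell-1,K_\ell}(x).
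\]
Finally, $Q^{\ell-1,K_\ell}\ge\max\{Q^\star,\bar Q^\ell-\eps_\ell\}$ by (a) and by (c)
at level $\ell-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Memory:} For each pair, a level stores $b$ observations and $O(H)$
counters, table entries and sums. These include a copy of the sums as of the last
output, from which $u^\ell$ is recomputed. All stored numbers lie on grids of size
$\mathrm{poly}(SAHT)$. The total is $\wt O(SA(b+H))$ bits, and $b=\wt O(M^5H^4)$.

\paragraph{Bellman error:} Suppose that the conclusions of Lemma~\ref{lem:accurate}
hold, and let $e^\ell_h(x)=\bar Q_h^\ell(x)-\E_x[r+\bar V^\ell_{h+1}(s')]$. Fix $h$ and
$x$, and let $j\le L$ be the largest level with $u^j_h(x)$ finite. By (c) with
$K=\Xcal$, and then by (b),
\[
e^j_h(x)\le\eps_j+u^j_h(x)-\E_xF_h^j\le\eps_j+\textstyle\sum_{\ell=1}^j\beta_h^\ell(x).
\]
By \eqref{eq:close}, $\|\bar Q^L-\bar Q^j\|_\infty\le2\eps_j$, so
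$e^L_h(x)\le e^j_h(x)+4\eps_j$. If $j<L$, then either $x\notin K_{j+1}$, or estimator
$j+1$ used no observation of $x$. In the second case $\beta_h^{j+1}(x)\ge5\eps_j$.
Therefore
\begin{equation}\label{eq:surplus}
e^L_h(x)\le5\eps_L+\sum_{\ell=1}^L
\Big(5\eps_{\ell-1}\one\{x\notin K_\ell\}+\beta_h^\ell(x)\Big).
\end{equation}

\paragraph{Summation:} Call an episode \emph{good} if (a)--(c) hold at its start. This
is determined by the past. Let $\sum'$ denote the sum over the steps $(h,x)$ played in
good episodes, and put $\Phi=\E\sum'(e^L_h(x))_+$. In a good episode
$\bar V^L\ge V^\star$ and the policy is greedy for $\bar Q^L$. Telescoping gives
$\E R(T)\le1+\Phi$. We now sum the terms of \eqref{eq:surplus}. The term $5\eps_L$
contributes at most $5$.

\emph{Unknown pairs.} Planner $\ell$ marks at most $\Gamma^{2\ell-1}$ steps in total. A
step with $x\notin K_\ell$ is either marked with probability $1/b$, or follows a marked
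step in the same episode. So the expected number of such steps is at most
$\Gamma^{2\ell-1}(b+H)$. Since $\eps_{\ell-1}\Gamma^{2\ell-2}\le H$, these terms
contribute $O(LH\Gamma b)$.

\emph{Levels $\ell\ge2$.} An epoch of estimator $\ell$ has $\sum1/\nu_\ell\le1+H$, and
there are at most $\Gamma^{2\ell}$ epochs. Also
$\beta^\ell\lesssim\eps_{\ell-1}\iota/\sqrt{\nu_\ell}$. By Cauchy--Schwarz,
\[
\textstyle\sum'\beta^\ell\lesssim\eps_{\ell-1}\iota\sqrt{HT\cdot H\Gamma^{2\ell}}
=\iota H^{3-\ell}\Gamma^{2-\ell}\sqrt T\le\iota H\sqrt T .
\]

\emph{Level $1$.} The last episodes of the at most $\Gamma^2$ epochs contribute
$O(\Gamma^2H^2\iota)$. Over all other episodes, $\sum1/\nu_1\le\Gamma^2$. Hence
\[
\textstyle\E\sum'\beta^1\lesssim\Gamma\sqrt{\iota\,\E\sum'\Var_x(F^1_h)}+\Gamma^2H^2\iota .
\]
We have $|F_h^1-\bar V^L_{h+1}|\le1+2\eps_1\le3$, so
$\Var_x(F_h^1)\lesssim1+\Var_x(\bar V^L_{h+1})$. Conditionally on the start of a good
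episode, telescoping and $0\le\bar V^L\le2H$ give
\[
\E\sum_h\Var_{x_h}(\bar V^L_{h+1})
\le\E\sum_h\Big[\bar V_h^L(s_h)^2-(\E_{x_h}\bar V^L_{h+1})^2\Big]
\le4H\,\E\sum_h\big(1+(e_h^L(x_h))_+\big).
\]
So $\E\sum'\Var_x(F_h^1)\lesssim H^2T+H\Phi$.

Altogether,
\[
\Phi\lesssim\Gamma\sqrt{\iota(H^2T+H\Phi)}+L\iota H\sqrt T+LH\Gamma b+\Gamma^2H^2\iota .
\]
Solving for $\Phi$ gives $\Phi=\wt O(HM\sqrt T+M^6H^5)$. \qed

\section{Technical Lemmas on Information about Random Signs}
\label{app:info}

For $\zeta\in[-1,1]^N$, let $\Dcal_\zeta$ be the law on $[N]\times\{\pm1\}$ with
$\Dcal_\zeta(j,\sigma)=(1+\sigma\zeta_j)/(2N)$. Under this law,
$\E[\sigma w(j)]=\langle\zeta,w\rangle/N$ for every $w\in\mathbb R^N$.

\begin{lemma}\label{lem:info}
Let $\xi$ be a vector of independent uniform signs.
\begin{enumerate}
\item[(a)] For any $Z$, we have $\E\|\E[\xi\mid Z]\|^2\le2I(\xi;Z)$.
\item[(b)] Suppose that, given $\xi$, the samples $O_1,\dots,O_n$ are independent with
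$O_t\sim\Dcal_{\zeta_t(\xi)}$. Then every $m$-bit random string $\mu$ satisfies
$I(\xi;O_{1:n},\mu)\le m+\sum_t\E\|\zeta_t\|^2/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Independence gives $\sum_iI(\xi_i;Z)\le I(\xi;Z)$, and Pinsker's inequality gives
$\E(\E[\xi_i\mid Z])^2\le2I(\xi_i;Z)$.

(b) We have $I(\xi;O_{1:n})\le\sum_t\E\,\mathrm{KL}(\Dcal_{\zeta_t}\|\Dcal_0)$ and
$\mathrm{KL}(\Dcal_\zeta\|\Dcal_0)\le\chi^2(\Dcal_\zeta\|\Dcal_0)=\|\zeta\|^2/N$. Adding
$\mu$ increases the information by at most its entropy.
\end{proof}

We also use (b) conditionally on variables that are independent of $\xi$.

For $N$ a power of two, let $w_1,\dots,w_N\in\{\pm1\}^N$ be orthogonal (Hadamard)
vectors. If $\eps N\le1$, the \emph{encoding} of a sign vector
$\xi_i=(\xi_{i\kappa})_{\kappa\in[N]}$ is
\begin{equation}\label{eq:code}
\zeta_i=\eps\sum_\kappa\xi_{i\kappa}w_\kappa\in[-1,1]^N .
\quad\text{It satisfies}\quad
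\frac{\langle\zeta_i,w_\kappa\rangle}N=\eps\xi_{i\kappa},\qquad
\frac{\|\zeta_i\|^2}N=\eps^2N .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
We use two facts. First, a matrix of independent uniform signs with at most $N$ rows and
columns has $\E\|\cdot\|_{\op}^2\lesssim N$ \cite[Theorem 4.4.5]{vershynin}. Second, let
$y$ be a uniform sign vector, $\Pi$ a fixed orthogonal projection, and $\gamma$ a standard
Gaussian vector. Then
\begin{equation}\label{eq:mgf}
\E e^{\|\Pi y\|^2/4}=\E e^{\langle\Pi\gamma,y\rangle/\sqrt2}
\le\E e^{\|\Pi\gamma\|^2/4}=2^{\operatorname{rank}(\Pi)/2}.
\end{equation}

Let $q=\lfloor\sqrt\delta N/d\rfloor\ge\sqrt\delta N/(2d)$. Given $(X,Z)$, draw
$Y^1,\dots,Y^q$ independently from the conditional law of $Y$, and put
$g_u^t=g_u(Y^t,Z)$. Let $\Pi_u^t$ project onto the span of the columns of
$Y_u^1,\dots,Y_u^{t-1}$. Its rank is at most $\sqrt\delta N$. With
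$\Theta_u=\sum_tg_u^t\big((\mathrm{Id}-\Pi_u^t)Y_u^t\big)^{\!\top}$,
\begin{equation}\label{eq:split}
\E\sum_u\langle g_u,X_uY_u\rangle
=\frac1q\,\E\sum_u\langle X_u,\Theta_u\rangle
+\frac1q\sum_t\E\sum_u\langle g_u^t,X_u\Pi_u^tY_u^t\rangle .
\end{equation}

\emph{First term.} The matrices $(\mathrm{Id}-\Pi_u^t)Y_u^t$ have orthogonal column spaces
for different $t$. So the summands of $\Theta_u$ are orthogonal, and
\[
\E\sum_u\|\Theta_u\|_F^2\le Nd\sum_{u,t}\E\|Y_u^t\|_{\op}^2\lesssim BqN^2d .
\]
The copies are conditionally independent given $(X,Z)$, so
\[
I(X;Z,Y^{1:q})\le I(X;Z)+qI(X;Y\mid Z)\le\delta BN^2+q\delta BNd\le2\delta BN^2 .
\]
Since $\Theta$ is a function of $(Z,Y^{1:q})$, we may replace $X$ by its conditional mean
given these variables. By Lemma~\ref{lem:info}(a) and Cauchy--Schwarz, the first term of
\eqref{eq:split} is at most a constant times
\[
q^{-1}\sqrt{\delta BN^2\cdot BqN^2d}\lesssim\delta^{1/4}BN^{3/2}d .
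\]

\emph{Second term.} Given $(X,Z)$, the projections $\Pi^t=(\Pi_u^t)_u$ are independent of
$Y^t$. Hence $I(Y^t;\Pi^t)\le I(Y;X,Z)\le\delta BNd$. Apply the Donsker--Varadhan inequality
against the product of the laws of $Y^t$ and $\Pi^t$, and use \eqref{eq:mgf} for each of the
$Bd$ columns:
\[
\tfrac14\E\sum_u\|\Pi_u^tY_u^t\|_F^2\le\delta BNd+Bd\sqrt\delta N\le2\sqrt\delta BNd .
\]
Also $\langle g_u^t,X_u\Pi_u^tY_u^t\rangle\le\sqrt{Nd}\,\|X_u\|_{\op}\|\Pi_u^tY_u^t\|_F$. By
Cauchy--Schwarz, the second term of \eqref{eq:split} is at most a constant times
$\sqrt{Nd}\cdot\sqrt{BN}\cdot(\sqrt\delta BNd)^{1/2}=\delta^{1/4}BN^{3/2}d$.
\end{proof}

\section{Lower Bound Proofs}

Each proof bounds the average regret over a random MDP and a sequence of initial states
drawn in advance. We may therefore fix the learner's random string. The actions are $\pm1$,
and they have the same effect unless stated otherwise. Unreachable absorbing states bring the
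number of states up to $S$. Episodes left over at the end start anywhere. The expected regret
is the expected sum of the nonnegative gaps $V_h^\star(s_h)-Q_h^\star(s_h,a_h)$, so we may
count the gap of just one step per episode.

\subsection{Stationary Dynamics: Proof of Theorem~\ref{thm:stationary}}
\label{app:stationary}

Let $d$ be the largest power of two with $d\le\sqrt S/8$, and set
\[
p=\lfloor H/4\rfloor,\qquad N=d^2,\qquad n_0=\lfloor S/2\rfloor,\qquad
n=\lfloor T/p\rfloor,\qquad \eps^2=\frac{n_0}{32n}.
\]
Since $n\ge S^3$, we have $\eps N\le1$ and $n\ge n_0$. Since $N>S/256$, the memory satisfies
$m\le n_0N/32$ when $c$ is small. Identify $[N]$ with $[d]^2$. From Hadamard vectors of
length $d$, form the Hadamard vectors $w_\kappa(j)=w_{\kappa_1}(j_1)w_{\kappa_2}(j_2)$ of
length $N$.

\paragraph{Family of hard MDPs:} Draw independent uniform signs $\xi_{i\kappa}$ for
$i\in[n_0]$ and $\kappa\in[N]$, with encodings $\zeta_i$ as in \eqref{eq:code}. Draw
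independent uniform keys $\kappa^1,\dots,\kappa^p\in[d]^2$. The MDP has four parts.
\begin{itemize}
\item \emph{Delay states} form a path $e_1\to\dots\to e_p$. State $e_p$ leads to a uniformly
random decision state.
\item In \emph{decision state} $i\in[n_0]$, draw $(j,\sigma)\sim\Dcal_{\zeta_i}$ and a uniform
sign $\tau$. Action $a$ leads to the fork $(j_1,\tau,j_2,-a\sigma\tau)$.
\item In the \emph{fork} $(j_1,\tau_1,j_2,\tau_2)$, one action enters track $(1,j_1,\tau_1)$
and the other enters track $(2,j_2,\tau_2)$.
\item There are $4d$ \emph{tracks} $(o,l,\tau)\in\{1,2\}\times[d]\times\{\pm1\}$. Such a track
is \emph{good in phase $g$} if $w_{\kappa^g_o}(l)=\tau$.
\end{itemize}
Phase $g=1,\dots,p$ consists of $n$ episodes that start in $e_g$. They enter a track at step
$p-g+4\le H/2$. We build the tracks so that, for some $\Lambda\ge H/2$:
\begin{quote}
$(\ast)$ In phase $g$ the return is $\Lambda$ if the track is good and $0$ otherwise. What is
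observed in a given track is determined by $\kappa^1,\dots,\kappa^g$.
\end{quote}

For subclass (i), a track is a cycle of $p$ states, entered at position $0$. In phase $g$ the
position at step $h$ is $(h-p+g-4)\bmod p$, so the position and the step determine $g$. At
steps $h>H/2$, the reward is $1$ if the track is good in that phase. All other rewards are $0$.

For subclass (ii), a track has states $(l',y)\in\{0,\dots,H\}\times\{0,1\}$ and is entered at
$(0,0)$. From depth $l'<H$ the agent moves to $(l'+1,y_{l'+1})$, and depth $H$ is absorbing.
Here $y_{l'}=1$ exactly when $l'=H-p+g-3$ for a phase $g$ in which the track is good. The
terminal reward is $Hy$, where $y=0$ outside the tracks. In phase $g$ the final state $s_{H+1}$
has depth $H-p+g-3$ and nothing deeper is seen, so $(\ast)$ holds.

In both cases there are at most $p+n_0+4N+8d(H+1)\le S$ states.

\paragraph{Cost of a wrong action:} Fix a phase $g$ and write $\kappa=\kappa^g$. Both tracks
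of the fork are bad exactly when $\tau=-w_{\kappa_1}(j_1)$ and $a\sigma w_\kappa(j)=-1$. Given
$(j,\sigma)$, some track is therefore good with probability $3/4+a\sigma w_\kappa(j)/4$. By
\eqref{eq:code}, the optimal value of action $a$ in decision state $i$ is
$\Lambda(3+a\eps\xi_{i\kappa})/4$. Playing $a\ne\xi_{i\kappa}$ has gap $\Lambda\eps/2$.

\paragraph{Lower bound on regret:} The decision state $i_t$ and the draws
$(j_t,\sigma_t,\tau_t)$ of episode $t$ of the phase do not depend on the learner. Let $Z$
consist of these for all $t\le n$, the earlier keys, and the memory at the start of the phase.
By $(\ast)$, the key $\kappa$ is independent of $(\xi,Z)$, and the action $a_t$ taken in $i_t$
is a function of $(Z,\kappa)$. By Lemma~\ref{lem:info}(b),
\[
I(\xi;Z)\le m+n\eps^2N\le n_0N/16 .
\]
So $\bar\xi=\E[\xi\mid Z]$ satisfies $\E\|\bar\xi\|^2\le n_0N/8$. Let $n_i$ be the number of
episodes with $i_t=i$. Then $\E\sum_in_i^2\le n+n^2/n_0\le2n^2/n_0$, and
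\[
\sum_t\E[a_t\xi_{i_t\kappa}]
\le\frac1N\E\sum_{i,\kappa'}n_i|\bar\xi_{i\kappa'}|
\le\Big(\E\sum_in_i^2\Big)^{1/2}\Big(\frac{\E\|\bar\xi\|^2}N\Big)^{1/2}\le\frac n2 .
\]
Hence at least $n/4$ actions of the phase are wrong in expectation. Summing over phases,
\[
\E R(T)\ge pn\Lambda\eps/8\gtrsim Hp\sqrt{nn_0}\gtrsim\sqrt{H^3ST}. \tag*{\qed}
\]

\paragraph{Time-homogeneous version:} In (ii), replace the terminal reward by the reward
$(1+y(s_{h+1})-y(s_h))/2\in[0,1]$ at every step. This is a function of $s_h$ alone, and it can
be computed from the observed transition. The return becomes $(H+y(s_{H+1}))/2$. So the
learning problem is unchanged, except that all regrets are divided by $2H$.

\subsection{Model-Free Learners: Proof of Theorem~\ref{thm:two}}
\label{app:two}

Set
\begin{gather*}
B=\lfloor M/4\rfloor,\qquad
p=\Big\lfloor\min\Big\{B,\frac S{4B},\frac{S^2}{4096m}\Big\}\Big\rfloor\ge1,\qquad
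n_0=2pB\Big\lfloor\frac S{4pB}\Big\rfloor\in[S/4,S/2],\\
n=\lfloor T/(pB)\rfloor,\qquad \eps^2=1/(64n).
\end{gather*}
Let $N$ be the largest power of two with $N\le S/(16p)$. It exists because $p\le\sqrt S/2$ and
$S\ge C$. Then $m\le n_0N/32$, and $T\ge MS^2$ gives $\eps N\le1$.

\paragraph{Family of hard MDPs:} There is a good sink with reward $1$ and a bad sink. All other
rewards are $0$. For each of $2p$ groups $u$, draw a uniform key $\kappa_u\in[N]$. The group has
\emph{label states} $(u,j,\sigma)$ for $j\in[N]$ and $\sigma=\pm1$. Such a state leads to the
good sink if $\sigma w_{\kappa_u}(j)=1$, and to the bad sink otherwise.

The $n_0$ \emph{decision states} are split evenly into cells $(u,o)\in[2p]\times[B]$. Each
decision state $i$ has a uniform sign vector $\xi_i$ with encoding $\zeta_i$. If $i$ is in group
$u$, action $a$ leads to $(u,j,\sigma)$ with $(j,\sigma)\sim\Dcal_{a\zeta_i}$. Its value is
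$(H-2)(1+a\eps\xi_{i\kappa_u})/2$, so the wrong action has gap $(H-2)\eps$. There are
$n_0+4pN+2\le S$ states.

The graph has one clique for each $o\in[B]$, containing the decision pairs of the cells $(u,o)$
of all groups. It has one clique for the label pairs of each group, and one for all remaining
pairs. This makes $B+2p+1\le M$ cliques.

\paragraph{Initial states:} Draw distinct groups $u_1,\dots,u_p$ uniformly at random. Phase $g$
has one block for each $o\in[B]$. The block draws a uniform state of cell $(u_g,o)$ and starts
$n$ episodes there. In each phase, every decision pair of every group is thus observed exactly
$n$ times.

\paragraph{Lower bound on regret:} Fix $g$. Let $Z$ consist of $u_1,\dots,u_{g-1}$, the memory at
the start of the phase, and all observations of decision pairs during the phase. By
Lemma~\ref{lem:info}(b),
\[
I(\xi;Z)\le m+2n_0n\eps^2N\le n_0N/16,
\]
so $\bar\xi=\E[\xi\mid Z]$ has $\E\|\bar\xi\|^2\le n_0N/8$.

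Take a uniformly random episode of the phase, with initial state $i$ and first action $a$, and let
$\kappa=\kappa_{u_g}$. The label states of unused groups have not been observed before the phase.
So, given $(\xi,Z)$, the pair $(i,\kappa)$ is uniform over the coordinates of $\xi$ that belong to
unused groups. There are at least $n_0N/2$ of these.

The action $a$ is a function of $Z$, $u_g$, $\kappa$, the initial states of the phase and the
episode index. Given $Z$, these are independent of $\xi$. Therefore
\[
\E[a\xi_{i\kappa}]\le\E|\bar\xi_{i\kappa}|
\le\big(2\E\|\bar\xi\|^2/(n_0N)\big)^{1/2}\le1/2 .
\]
The action is wrong with probability at least $1/4$, so
$\E R(T)\ge pBn(H-2)\eps/4\gtrsim H\sqrt{pBT}$. Finally,
$pB\gtrsim\min\{M^2,S,MS^2/m\}$. \qed

\subsection{Q-Table Memory: Proof of Theorem~\ref{thm:three}}
\label{app:three}

Let $\delta$ be a small absolute constant, fixed below. Put $\theta=m/S\ge1$ and
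$B=2\lfloor M/8\rfloor$. Let $N$ be the largest multiple of $B$ with $N\le S/(8B^2)$, and let $d$ be
the power of two in $[32\theta/\delta,64\theta/\delta)$. Set $n=\lfloor2T/B^3\rfloor$ and
$\eps^2=\delta N/(4n)\le1$.

The hypothesis on $m$ says that $S\ge\theta^2M^4/c^2$. If $c$ is small in terms of $\delta$, then
$N\ge S/(16B^2)\ge2048\,\theta^2B^2/\delta^2$. In particular $m\le16\theta B^2N$, and
\begin{equation}\label{eq:params}
d\le\sqrt\delta N,\qquad dm\le\delta N^2/2,\qquad 2m/B\le\delta BNd .
\end{equation}

\paragraph{Family of hard MDPs:} For $u,v\in[B]$, draw independently a uniform key
$\kappa_u\in[d]$ and uniform sign matrices $X^{uv}$ of size $N\times N$ and $Y^{uv}$ of size
$N\times d$. Let $w_1,\dots,w_d$ be Hadamard vectors of length $d$. Above the two sinks of
Appendix~\ref{app:two} there are three layers.
\begin{itemize}
\item In the \emph{top} state $(u,v,i)$, $i\in[N]$, action $a$ leads to $(u,v,j,\sigma)$ with
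$(j,\sigma)\sim\Dcal_{a\eps X_i^{uv}}$. Here $X^{uv}_i$ is row $i$ of $X^{uv}$.
\item The \emph{middle} state $(u,v,j,\sigma)$ leads to $(u,l,\sigma Y^{uv}_{jl})$, with $l$ uniform
in $[d]$.
\item The \emph{bottom} state $(u,l,\sigma)$ leads to the good sink if $\sigma w_{\kappa_u}(l)=1$, and
to the bad sink otherwise.
\end{itemize}
There are $3B^2N+2Bd+2\le S$ states. Top pairs form cliques according to $i\bmod B$, middle pairs
according to $v$, and bottom pairs according to $u$. With one clique for all remaining pairs, there are
$3B+1\le M$ cliques.

Let $\chi=(X^{uv}Y^{uv}w_{\kappa_u})_i$. Action $a$ in $(u,v,i)$ reaches the good sink with probability
$1/2+a\eps\chi/(2Nd)$. Its gap is
\begin{equation}\label{eq:gap}
(H-3)\,\eps\,\frac{|\chi|-a\chi}{2Nd}.
\end{equation}

\paragraph{Initial states:} There are $B/2$ rounds, with distinct uniformly random indices
$u_1,\dots,u_{B/2}$. Round $g$ has phases $v=1,\dots,B$. Each phase has one block for each residue
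modulo $B$. The block draws a uniform $i\in[N]$ with this residue and starts $n$ episodes in
$(u_g,v,i)$.

Write $\mathbf X_v=(X^{uv})_{u\in[B]}$ and $\mathbf Y_v=(Y^{uv})_{u\in[B]}$, and let
$\mathbf X=(\mathbf X_v)_v$. In phase $v$ of round $g$, every top pair is observed exactly $n$ times.
All other observations depend only on $\mathbf Y_v$, $u_g$, $\kappa_{u_g}$ and independent noise.

\paragraph{Information available in a phase:} Fix a round $g$ and condition on $u_1,\dots,u_{g-1}$
throughout. Let $U$ be the set of unused indices, so $|U|\ge B/2$. Let $\mu$ be the memory at the start
of the round. The pair $(u_g,\kappa_{u_g})$ is uniform on $U\times[d]$ and independent of $\mu$ and all
the matrices.

By the chain rule, $\sum_vI(\mathbf Y_v;\mu\mid\mathbf X,\mathbf Y_{<v})\le m$. So at least half of the
phases $v$ satisfy
\begin{equation}\label{eq:goodphase}
I(\mathbf Y_v;\mathbf X,\mathbf Y_{<v},\mu)=I(\mathbf Y_v;\mu\mid\mathbf X,\mathbf Y_{<v})\le2m/B .
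\end{equation}
Fix such a phase. For every $(u,\kappa)\in U\times[d]$, simulate phases $1,\dots,v-1$ of the round from
memory $\mu$, as if $u_g=u$ and $\kappa_u=\kappa$. Call the resulting memory $\mu^{u,\kappa}$. These
simulations need only $\mu$, $\mathbf X$, $\mathbf Y_{<v}$ and independent noise. We may take the real
run to be the simulation with index $(u_g,\kappa_{u_g})$.

Let $Z$ consist of all the strings $\mu^{u,\kappa}$, the matrices $\mathbf X_{v'}$ for $v'\ne v$, and all
observations of top pairs in phase $v$. Among these observations, $2BNn$ depend on $\mathbf X_v$. By
Lemma~\ref{lem:info}(b) and \eqref{eq:params},
\[
I(\mathbf X_v;Z)\le Bdm+2BNn\eps^2\le\delta BN^2 .
\]
The pair $(\mathbf X_v,Z)$ is generated from $(\mathbf X,\mathbf Y_{<v},\mu)$ and independent noise. By
\eqref{eq:goodphase} and \eqref{eq:params},
\[
I(\mathbf Y_v;\mathbf X_v,Z)\le\delta BNd .
\]
Thus Lemma~\ref{lem:product} applies to $(\mathbf X_v,\mathbf Y_v,Z)$.

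\paragraph{Lower bound on regret:} Take a uniformly random episode of the phase, with initial state
$(u_g,v,i)$ and first action $a$. The action is a function of $(\mathbf Y_v,Z)$ and of variables that are
independent of $(\mathbf X_v,\mathbf Y_v,Z)$. These variables include $(u_g,\kappa_{u_g},i)$, which is
uniform on $U\times[d]\times[N]$.

For $u\in U$, let $\gamma_u$ be the $N\times d$ matrix with entries
\[
\gamma_u(i,\kappa)=\E[a\mid\mathbf Y_v,Z,u_g=u,\kappa_u=\kappa,i]\in[-1,1],
\]
and let $\gamma_u=0$ for $u\notin U$. Let $W$ have columns $w_1,\dots,w_d$. Since $W/\sqrt d$ is
orthogonal, $g_u=\gamma_uW^\top/\sqrt d$ has $\|g_u\|_F^2\le Nd$. Lemma~\ref{lem:product} gives
\[
\E[a\chi]=\frac{\sqrt d}{|U|Nd}\,\E\sum_u\langle g_u,X^{uv}Y^{uv}\rangle\le2C\delta^{1/4}\sqrt{Nd}.
\]
On the other hand, $\chi$ is a sum of $Nd$ independent uniform signs. By H\"older's inequality,
$\E|\chi|\ge(\E\chi^2)^{3/2}/(\E\chi^4)^{1/2}\ge\sqrt{Nd/3}$. Choose $\delta$ so small that
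$\E(|\chi|-a\chi)\ge\sqrt{Nd}/2$.

By \eqref{eq:gap}, the average regret per episode of this phase is at least
$(H-3)\sqrt{\delta/(nd)}/8$. The phases that satisfy \eqref{eq:goodphase} contain at least $B^3n/4$
episodes in total. Therefore
\[
\E R(T)\gtrsim HB^3\sqrt{n/d}\gtrsim H\sqrt{M^3T/\theta}. \tag*{\qed}
\]

\section{The Model-Based Benchmark: Proof of Proposition~\ref{prop:mb}}
\label{app:mb}

Replace rewards by Bernoulli draws, so that the learner stores only counts. For a pair $x$, let $n$ be its
number of past visits and $n_h$ the number at step $h$. Let $\wh P$ be its empirical transition law and
$\wh r_h$ its empirical mean reward at step $h$. Put $\lambda=\min\{1/(4H^2),\sqrt{SA/(H^2T)}\}$. The
learner acts greedily with respect to
\[
\wt Q_h(x)=\min\Big\{2H,\ \wh r_h+C\sqrt{\iota/n_h}+\wh P\wt V_{h+1}
+\lambda\Var_{\wh P}(\wt V_{h+1})+\frac{C\iota}{\lambda n}\Big\},
\qquad\wt V_{H+1}=f,
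\]
where $\wt Q_h(x)=2H$ if $n_h=0$.

By Hoeffding's inequality, \eqref{eq:bern}, Bernstein's inequality and the AM--GM inequality, the following
hold for all $x,h,s'$ and all episodes, with probability at least $1-1/(HT)$:
\begin{gather*}
|\wh r_h-r_h|\le C\sqrt{\iota/n_h},\qquad
|(\wh P-P)V_{h+1}^\star|\le\lambda\Var_{\wh P}(V_{h+1}^\star)+\frac{C\iota}{\lambda n},\\
\wh P(s')\le(1+1/H)P(s')+CH\iota/n .
\end{gather*}
Here $r_h$ is the mean reward and $P=P(x)$. The map $V\mapsto\wh PV+\lambda\Var_{\wh P}(V)$ is
nondecreasing on $[0,2H]^S$, since its partial derivatives are
$\wh P(s')(1+2\lambda(V(s')-\wh PV))\ge0$. Backward induction now gives $\wt Q\ge Q^\star$.

Let $D=\wt V_{h+1}-V_{h+1}^\star\in[0,2H]^S$. Then
$\lambda\Var_{\wh P}(\wt V_{h+1})\le2\lambda\Var_{\wh P}(V_{h+1}^\star)+\wh PD/H$. Apply the bound on
$\wh P(s')$ to the nonnegative functions $D$ and $(V_{h+1}^\star-PV_{h+1}^\star)^2$. This yields
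\[
\wt Q_h(x)-Q_h^\star(x)\le(1+1/H)^2PD
+O\Big(\sqrt{\iota/n_h}+\lambda\Var_P(V_{h+1}^\star)+(\lambda^{-1}+SH^2)\frac\iota n\Big).
\]
Let $\pi$ be the greedy policy. Adding $Q_h^\star(x)-Q_h^\pi(x)=P(V^\star_{h+1}-V^\pi_{h+1})$ gives the same
bound for $\wt Q_h(x)-Q_h^\pi(x)$, with $\wt V_{h+1}-V^\pi_{h+1}$ in place of $D$. Unrolling along $\pi$
costs a factor of at most $e^2$.

There are $O(SAH)$ steps with $n_h=0$ or $n<H$, and we charge $2H$ for each. Over all other steps,
$\sum n_h^{-1/2}\lesssim H\sqrt{SAT}$ and $\sum1/n\lesssim SA\iota$. Since
$V_h^\star(s_h)\ge P(x_h)V_{h+1}^\star$, telescoping gives, in each episode,
\[
\E\sum_h\Var_{P(x_h)}(V_{h+1}^\star)
\le4H^2+4H\,\E\sum_h\big(V_h^\star(s_h)-P(x_h)V_{h+1}^\star\big)\le12H^2 .
\]
Hence $\E R(T)=\wt O(H\sqrt{SAT}+\lambda H^2T+SA/\lambda+S^2AH^2)$. The choice of $\lambda$ completes the
proof. \qed

\end{document}
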